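# Critical dimensions for testing high-dimensional white noise under strong mixing

Claude

*Autonomous unpublished manuscript*

## Summary

Chang, Yao & Zhou (2017) test a $p$-dimensional series of length $n$ for white noise by comparing its largest sample cross-correlation with a Gaussian maximum. They assume $\beta$-mixing and ask what holds under $\alpha$-mixing when $p$ grows exponentially. We determine the exact exponent. Suppose that the number of lags is fixed, the relevant variances are bounded below, the tails decay like $\exp(-cx^{r_1})$ with $r_1\le2$, and the $\alpha$-mixing coefficients decay like $\exp(-ck^{r_2})$ with $r_2\le1$. Put $\delta_1=(1+4/r_1+2/r_2)^{-1}$.

Whenever $\log p/n^{\delta_1}\to\infty$, we construct a strictly stationary white noise for which the test has size tending to one, even though its Gaussian critical value uses the true covariance matrix. Conversely, if $\log p=O(n^\delta)$ with $\delta<\delta_1$, the Gaussian approximation is valid under arbitrary cross-sectional dependence, and so is a test with an estimated covariance matrix. For sub-Gaussian, geometrically mixing series this raises the known exponent from $2/21$ to the optimal $1/5$.

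## 1. Introduction

The largest absolute sample auto- or cross-correlation is a natural statistic for detecting serial correlation among many time series. Chang, Yao & Zhou (2017) showed that its null distribution can be approximated by that of the maximum norm of a Gaussian vector, even when the white noise is not an independent sequence. Their theory requires $\beta$-mixing and $\log p\le Cn^\delta$ for an unspecified $\delta>0$. They left exponential dimension under the weaker $\alpha$-mixing condition as an open problem.

The distinction matters because the mixing bound must hold for the whole vector, uniformly in $p$. Independent components that are uniformly $\rho$-mixing satisfy such an $\alpha$-mixing bound, whereas their joint $\beta$-mixing coefficients can increase to one with $p$. On the other hand, $\alpha$-mixing does not provide the coupling with independent blocks used, for example, by Chernozhukov, Chetverikov & Kato (2019).

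The closest earlier result is Theorem 1 of Chang, Chen & Wu (2024), a Gaussian approximation in exponential dimension under $\alpha$-mixing. Applied to lagged products of a sub-Gaussian series, it allows
$$\delta<\min\{2/21,\ r_2/(3+6r_2),\ r_2/(9-3r_2)\}.\tag{1}$$
See also Chang, Jiang & Shao (2023) for a related test, and Feng, Liu & Ma (arXiv:2211.02964) for an extreme-value limit under restrictions on the contemporaneous correlations. Sharp Gaussian approximations have recently been obtained for independent vectors (Chernozhukov, Chetverikov, Kato & Koike, arXiv:2611.21474; arXiv:2612.19649) and under physical dependence (arXiv:2612.26982). Neither assumption follows from $\alpha$-mixing. We know of no earlier lower bound showing how the admissible dimension depends on $r_2$.

In this paper we show that, under Conditions 1–4 of Section 3, the critical exponent for the Gaussian approximation is $\delta_1$. The lower bound comes from rare episodes during which two series are large and move together. Each episode is hidden among many shorter ones, so that the vector process remains mixing. The matching upper bound comes from an expansion that decouples adjacent blocks without discarding observations between them.

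The construction also locates two further thresholds. Beyond $\delta_2=(4/r_1+2/r_2-1)^{-1}$, the statistic can exceed every multiple of $(\log p)^{1/2}$ under the null hypothesis. Beyond $r_2$, no test is uniformly consistent against correlations of size $1/5$. Table 1 gives some values.

*Table 1. Exponents for $\log p$ when $r_1=2$*

| $r_2$ | Earlier bound (1) | Gaussian approximation, $\delta_1$ | Order of the statistic, $\delta_2$ | Any test |
|---|---|---|---|---|
| 1 | 2/21 | 1/5 | 1/3 | 1 |
| 1/2 | 1/15 | 1/7 | 1/5 | 1/2 |
| 1/4 | 1/33 | 1/11 | 1/9 | 1/4 |

For a vector, matrix or tensor $A$, let $|A|_\infty$ and $|A|_1$ be the maximum and the sum of its absolute entries. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\|\cdot\|_q$ for the $L_q$-norm of a random variable. Inequalities between vectors are componentwise.

## 2. Methodology

### 2.1. Tests

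Let $\{\varepsilon_t\}$ be a weakly stationary $p$-dimensional series with mean zero, whose law may depend on $n$. Write $\sigma_i^2=\mathrm{var}(\varepsilon_{i,t})$ and $\rho_{ij}(k)=\mathrm{corr}(\varepsilon_{i,t+k},\varepsilon_{j,t})$. The null hypothesis $H_0$ is that $\rho_{ij}(k)=0$ for all $i,j$ and $k\ne0$. For a fixed $K\ge1$, the statistic of Chang, Yao & Zhou (2017) is
$$T_n=\max_{1\le k\le K}\max_{i,j}\frac{n^{1/2}|\hat\sigma_{ij}(k)|}{\hat\sigma_i\hat\sigma_j},\qquad \hat\sigma_{ij}(k)=\frac1n\sum_{t=1}^{n-k}\varepsilon_{i,t+k}\varepsilon_{j,t},\qquad \hat\sigma_i^2=\hat\sigma_{ii}(0).$$

Let $f_t$ be the $p^2K$-vector with entries $\varepsilon_{i,t+k}\varepsilon_{j,t}1(t+k\le n)/(\sigma_i\sigma_j)$. Put
$$\Xi_n=\mathrm{cov}\Big(n^{-1/2}\sum_{t=1}^nf_t\Big),\qquad G\sim N(0,\Xi_n).$$

**Proposition 1.** *Let Conditions 1–4 in Section 3 hold, and let $\log p=O(n^\delta)$ for some $\delta<\delta_1$. Then under $H_0$,*
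$$\sup_x|\mathrm{pr}(T_n>x)-\mathrm{pr}(|G|_\infty>x)|\to0 .$$

### 2.2. Estimation of $\Xi_n$

To retain the whole range $\delta<\delta_1$, we use an estimator with a small bandwidth and negligible bias. Let $\hat f_t$ be $f_t$ with each $\sigma_i$ replaced by $\hat\sigma_i$, and put
$$\tilde\Xi_n=\frac1n\sum_{|t-u|\le b_n}\hat f_t\hat f_u^{\mathrm T},\qquad b_n=\lceil\exp\{(\log n)^{1/2}\}\rceil .$$
Let $\hat\Xi_n$ be a positive semidefinite matrix nearest to $\tilde\Xi_n$ in $|\cdot|_\infty$, a projection also used by Datta & Zou (2017). For a level $\alpha_0\in(0,1)$, let $\widehat{\mathrm{cv}}$ be the conditional $(1-\alpha_0)$-quantile of the maximum norm of an $N(0,\hat\Xi_n)$ vector. We reject $H_0$ when $T_n>\widehat{\mathrm{cv}}$.

This estimator differs from that of Chang, Yao & Zhou (2017) and is more costly to compute. Its purpose is to show that $\delta_1$ can be approached without knowing $\Xi_n$.

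## 3. Theoretical properties

The positive constants below do not depend on $n$ or $p$.

*Condition 1.* For all $i$, $\sigma_i^2\ge C_1$.

*Condition 2.* For some $r_1\in(0,2]$ and all $i,t$ and $x>0$, $\mathrm{pr}(|\varepsilon_{i,t}|>x)\le C_2\exp(-C_3x^{r_1})$.

*Condition 3.* For some $r_2\in(0,1]$ and all $k\ge1$,
$$\alpha(k)=\sup_t\sup_{A\in\sigma(\varepsilon_u:u\le t),\,B\in\sigma(\varepsilon_u:u\ge t+k)}|\mathrm{pr}(A\cap B)-\mathrm{pr}(A)\mathrm{pr}(B)|\le\exp(-C_4k^{r_2}).$$

*Condition 4.* For large $n$, every diagonal entry of $\Xi_n$ is at least $C_5$.

Conditions 1 and 2 are those of Chang, Yao & Zhou (2017), and Condition 3 is theirs with $\alpha$-mixing in place of $\beta$-mixing. Condition 4 replaces their moment condition on partial sums. The matrix $\Xi_n$ may be singular.

**Theorem 1.** *Under the conditions of Proposition 1 and $H_0$, $\mathrm{pr}(T_n>\widehat{\mathrm{cv}})\to\alpha_0$.*

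**Theorem 2.** *Let Conditions 1–4 hold, $p\to\infty$, and $\log p=O(n^\delta)$ for some $\delta<\delta_1$. Let $\varrho$ be the largest diagonal entry of $\Xi_n$ and $\rho_*=\max_{1\le k\le K}\max_{i,j}|\rho_{ij}(k)|$. If*
$$\rho_*\ge(1+c)\{2\varrho\log(p^2K)/n\}^{1/2}$$
*for a fixed $c>0$, then $\mathrm{pr}(T_n>\widehat{\mathrm{cv}})\to1$.*

These results rest on a Gaussian approximation for general sums. Let $X_1,\ldots,X_n$ be centred random vectors in $\mathbb R^d$, not necessarily stationary, with mixing coefficients $\alpha_X(k)$. Assume that, for some $s>0$, $r\in(0,1]$ and constants $C,c>0$,
$$\max_{t,j}\mathrm{pr}(|X_{tj}|>x)\le Ce^{-cx^s}\quad(x>0),\qquad \alpha_X(k)\le Ce^{-ck^r}\quad(k\ge1).\tag{2}$$
Define $\gamma<1$ by $1/\gamma=1/s+1/r$.

**Proposition 2.** *Let (2) hold and $S=n^{-1/2}\sum_tX_t$. Suppose that $\min_j\mathrm{var}(S_j)$ is bounded away from zero, and that $\log d=O(n^\delta)$ with $\delta<\min\{1/5,\gamma/(2+\gamma)\}$. Then for $Z\sim N\{0,\mathrm{cov}(S)\}$ and some $\iota>0$,*
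$$\sup_{y\in\mathbb R^d}|\mathrm{pr}(S\le y)-\mathrm{pr}(Z\le y)|=O(n^{-\iota}).$$

For lagged products, $s=r_1/2$ and $r=r_2$, so that $\gamma/(2+\gamma)=\delta_1\le1/5$.

## 4. Limits on the dimension

### 4.1. A white noise with rare episodes

For integers $u\le v$, let $N_{[u,v]}$ be independent Poisson variables with means $w(v-u)$, where $w(m)=\vartheta\exp(-am^{r_2})$. Here $\vartheta>0$, and $a$ is a large constant depending only on $r_2$. The number of intervals covering time $t$,
$$N_t=\sum_{u\le t\le v}N_{[u,v]},$$
is the length of a stationary infinite-server queue. For a height $H\ge1$, put
$$q=\mathrm{pr}(N_t>0),\qquad W_t=H\{1(N_t>0)-q\}.$$
Lemma A4 shows that the maximal correlation of this process at lag $k$ is at most $\exp(-k^{r_2})$, however small $\vartheta$ is.

Let $P$ be even and let $\{W_{v,t}\}$, $v=1,\ldots,P$, be independent copies of $\{W_t\}$. Let $z_{u,t}$ and $\xi_t$ be independent symmetric signs, independent of these copies. Define $P^2$ series by
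$$\varepsilon_{(u,v),t}=z_{u,t}+W_{v,t}\,\xi_{t+e(v)},\qquad e(v)=1(v>P/2),\qquad 1\le u,v\le P.\tag{3}$$
This process is strictly stationary. It is white noise because the $W_v$ are independent and centred, and the signs $\xi_t$ remove the autocorrelation of each single $W_v$.

Pairing every leading coordinate with every rare one is a device that also appears in the lower bounds for independent vectors in arXiv:2611.21474. The use of independent $\rho$-mixing components is noted by Chang, Chen & Wu (2024). What (3) adds is duration. Its episodes have height of order $(\log p)^{1/r_1}$ and last for a time of order $(\log p)^{1/r_2}$. They raise $T_n$ by about $n^{-1/2}(\log p)^{2/r_1+1/r_2}$, whereas $|G|_\infty$ fluctuates on the scale $(\log p)^{-1/2}$.

### 4.2. Lower bounds

**Theorem 3.** *Let $r_1\in(0,2]$, $r_2\in(0,1]$ and $K\ge1$ be fixed, and let $\log p/n^{\delta_1}\to\infty$. There is a sequence of strictly stationary white noises satisfying Conditions 1–4 with the following properties.*

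*(i) For some constants $y_n$, $\mathrm{pr}(T_n>y_n)\to1$ and $\mathrm{pr}(|G|_\infty>y_n)\to0$. In particular, the test that uses the exact $(1-\alpha_0)$-quantile of $|G|_\infty$ has size tending to one.*

*(ii) If also $\log p/n^{\delta_2}\to\infty$, then $T_n/(\log p)^{1/2}\to\infty$ in probability.*

Part (i) and Proposition 1 show that $\delta_1$ is exact. So is $\delta_2$: if $\log p=O(n^{\delta_2})$, Lemma A1 gives $T_n=O_p[\{\log(np)\}^{1/2}]$ under $H_0$ and Conditions 1–3. The exponent $\delta_2$ is the one assumed in the technical lemmas of Chang, Yao & Zhou (2017).

Theorem 3 concerns $T_n$ and its Gaussian approximation. The next result concerns all tests.

**Theorem 4.** *(i) If $\log p=O(n^\delta)$ with $\delta<r_2$, there is a test which, under Conditions 1–3, has size tending to zero and has power tending to one whenever $\rho_*$ is bounded away from zero.*

*(ii) If $\log p/n^{r_2}\to\infty$, there are a white noise and a finite family of alternatives with $\rho_*\ge1/5$, all strictly stationary and satisfying Conditions 1–4, such that the average power of any test exceeds its size by at most $o(1)$.*

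*Remark 1.* These lower bounds are for $\alpha$-mixing and make no claim about the smaller $\beta$-mixing class. Proposition 1 and Theorem 3 leave a gap of a factor $n^{o(1)}$ in $\log p$.

## Appendix

Throughout, $C$ and $c$ are positive constants that may change from line to line. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in its indices. We use four known facts.

**(F1)** If $U$ and $V$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\mathrm{cov}(U,V)|$ is at most $4\alpha\|U\|_\infty\|V\|_\infty$, and also at most $C\alpha^{1/2}\|U\|_4\|V\|_4$ (Rio, 2017, Ch. 1).

**(F2)** Under (2), a sum of $l$ consecutive values of one coordinate exceeds $x\ge2$ in absolute value with probability at most $Cl\exp(-cx^\gamma)+2\exp(-cx^2/l)$. This follows from Theorem 1 of Merlevède, Peligrad & Rio (2011).

**(F3)** If $Z$ is a centred Gaussian vector in $\mathbb R^d$ with variances bounded away from zero, then $\mathrm{pr}(Z\le y+x)-\mathrm{pr}(Z\le y)\le Cx\{\log(2d)\}^{1/2}$ for all $y$ and scalar $x>0$. This is Nazarov's inequality (Chernozhukov, Chetverikov & Kato, 2017, Lemma A.1).

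**(F4)** The maximal correlation coefficient at a given lag of a collection of independent processes is the supremum of their individual coefficients (Bradley, 2005, Theorem 5.1). It bounds the strong mixing coefficient.

### A.1. Technical lemmas

**Lemma A1.** *Under (2), for $\lambda\ge\log(2nd)$, we have $|\sum_tX_t|_\infty\le C\{(n\lambda)^{1/2}+\lambda^{1/\gamma}\}$ with probability at least $1-Ce^{-\lambda}$.*

*Proof.* Apply (F2) and a union bound. ∎

The next two lemmas are in the setting of Proposition 2. After increasing $\delta$ slightly, we may assume that $\delta>0$ and $\lambda=n^\delta\ge\log(2nd)$. Put
$$\theta=\max(5,1+2/\gamma),\qquad \iota=(1-\theta\delta)/12>0,\qquad h=\lfloor n^\iota\rfloor,$$
so that $n\ge h^{12}\lambda^\theta$. Define
$$\phi=h\lambda^{1/2},\qquad \nu=\phi\lambda,\qquad \tau=(h\nu)^{-1},\qquad L=\lceil n\tau^2/h^2\rceil=\lceil nh^{-6}\lambda^{-3}\rceil .$$
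Since $\theta$ is at least the average of $5$ and $1+2/r$, we have $L\ge h^6\lambda^{1/r}$. Hence
$$e^{A\lambda}\alpha_X(L)\ \text{ is negligible for every fixed }A.\tag{A1}$$

Split $\{1,\ldots,n\}$ into $m\le h^6\lambda^3$ consecutive blocks with lengths between $L$ and $2L$. Let $B_b$ be $n^{-1/2}$ times the sum of the $X_t$ in block $b$. Obtain $Y_b$ by clipping each coordinate of $B_b$ to $[-\tau,\tau]$ and subtracting the mean, so that $|Y_b|_\infty\le2\tau$. Write $\bar S_b=Y_1+\cdots+Y_b$ and $\bar S_0=0$.

**Lemma A2.** *Every fixed moment of $|B_{bj}-Y_{bj}|$ is negligible, and so is $\mathrm{pr}(|S-\bar S_m|_\infty>1/\phi)$.*

*Proof.* Fix $j$. Put $M=n^{1/2}\tau$, $U_b=n^{1/2}|B_{bj}|1(|B_{bj}|>\tau)$ and $\omega(x)=\min(x^\gamma,x^2/L)$. Since $M\ge h^4$ and $M^2/L\ge h^2/2$, the value $\omega(M)$ is at least a positive power of $n$. By (F2), for some $c_0>0$,
$$\mathrm{pr}\{\omega(U_b)>x\}\le Cn\exp[-2c_0\max\{x,\omega(M)\}]\qquad(x\ge0).$$
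Thus $E\exp\{c_0\omega(U_b)\}-1$ and all fixed moments of $U_b$ are negligible. The first assertion follows from
$$|B_{bj}-Y_{bj}|\le n^{-1/2}(U_b+EU_b).$$

Let $V_b=\min\{c_0\omega(U_b),2\lambda\}$ and $J_b=\min(J_{b-2}+V_b,2\lambda)$, with $J_{-1}=J_0=0$. A whole block separates $J_{b-2}$ from $V_b$, so (F1) gives
$$Ee^{J_b}\le Ee^{J_{b-2}}Ee^{V_b}+4e^{4\lambda}\alpha_X(L).$$
By (A1), $Ee^{J_b}\le2$ for all $b$ when $n$ is large. Therefore $\mathrm{pr}(J_b=2\lambda)\le2e^{-2\lambda}$. Apply this to $b=m-1,m$ and to every coordinate. With probability at least $1-4e^{-\lambda}$, we then have $\sum_b\omega(U_b)\le4\lambda/c_0$ for all $j$.

Each $U_b$ is zero or exceeds $M$, so $U_b\le\omega(U_b)^{1/\gamma}+L\omega(U_b)/M$. As $\gamma<1$, on the same event
$$n^{-1/2}\sum_bU_b\le Cn^{-1/2}\lambda^{1/\gamma}+\frac{C\lambda L}{n\tau}\le Ch^{-4}\lambda^{-1/2}=o(1/\phi).\qquad∎$$

We use the smooth maximum of Chernozhukov, Chetverikov & Kato (2013). Let $\psi$ be a smooth function with values in $[0,1]$ that equals one on $(-\infty,2]$ and zero on $[3,\infty)$. For $y\in\mathbb R^d$, put
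$$F(x)=\psi\Big[\frac{\phi}{\nu}\log\sum_{j=1}^d\exp\{\nu(x_j-y_j)\}\Big].$$
Then
$$1(x\le y+1/\phi)\le F(x)\le1(x\le y+3/\phi),\qquad \sup_x|\nabla^kF(x)|_1\le C_k\phi\nu^{k-1}\quad(k\ge1).\tag{A2}$$
For the derivative bound, note that the $k$th derivative of $\log\sum_je^{x_j}$ is the $k$th cumulant tensor of a random coordinate vector. Its $|\cdot|_1$-norm is at most $C_k$ by the moment–cumulant formula. The chain rule and $\phi\le\nu$ then give (A2).

Put $\eta=\phi\nu h^2/n$, and fix an integer $R\ge5$ such that $h^{-R}\le1/n$ for large $n$. We have
$$(\nu\tau)^R\le\eta,\qquad m\eta\le h^{10}\lambda^5/n\le h^{-2},\qquad \nu h\le n^{1/2}.\tag{A3}$$

The next lemma takes the place of a coupling. Its repeated backward expansion is in the spirit of Tikhomirov (1980).

**Lemma A3.** *Let $Y_1',\ldots,Y_m'$ be independent, with $Y_b'$ distributed as $Y_b$, and let $S'=\sum_bY'_b$. Then $|EF(\bar S_m)-EF(S')|\le Ch^{-2}$, uniformly in $y$.*

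*Proof.* Take the $Y_b'$ independent of the data. Fix $b$ and let $g(x)=EF(x+\sum_{i>b}Y_i')$, which satisfies the derivative bounds in (A2). By telescoping and (A3), it suffices to bound
$$Eg(\bar S_{b-1}+Y_b)-Eg(\bar S_{b-1}+Y_b')=\sum_{k=1}^{R-1}\frac1{k!}E\langle\nabla^kg(\bar S_{b-1}),Y_b^{\otimes k}-EY_b^{\otimes k}\rangle+O(\eta)$$
by $C\eta$.

Call a tensor $A$ of order $k$ *admissible at $i$* if $EA=0$ and each entry is a sum of at most $C$ terms of the following form: a product of $k'\le k$ coordinates of $Y_i,\ldots,Y_b$, multiplied by a constant of modulus at most $C\tau^{k-k'}$. The tensor $Y_b^{\otimes k}-EY_b^{\otimes k}$ is admissible at $b$. We show by downward induction on $k$ that
$$|E\langle\nabla^kg(\bar S_{i-1}),A\rangle|\le C\eta\qquad(1\le k<R,\ 1\le i\le b)\tag{A4}$$
for every $A$ admissible at $i$. There are fewer than $R$ induction steps, so the constants remain bounded.

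For $i=1$ the left side is zero. For $i\ge2$, Taylor expansion about $\bar S_{i-2}$ gives
$$E\langle\nabla^kg(\bar S_{i-1}),A\rangle=\sum_{l=0}^{R-k-1}\frac1{l!}E\langle\nabla^{k+l}g(\bar S_{i-2}),Y_{i-1}^{\otimes l}\otimes A\rangle+O\{(\nu\tau)^R\}.$$
The term $l=0$ is a sum of $d^k$ covariances across the whole of block $i-1$. It is negligible by (F1) and (A1). This proves (A4) for $k=R-1$.

For $l\ge1$, the tensor $Y_{i-1}^{\otimes l}\otimes A$ minus its mean is admissible at $i-1$ and has order $k+l$. The induction hypothesis applies to it, so it remains to treat the mean.

An entry of the mean is $\mathrm{cov}(\Pi,Q)$, where $\Pi$ is an entry of $Y_{i-1}^{\otimes l}$ and $Q$ is an entry of $A$. Define $\Pi^\circ$ by omitting the last $h$ summands of block $i-1$ before clipping, and $Q^\circ$ by omitting the first $h$ summands of block $i$. Keep all centring constants unchanged. Since clipping is a contraction,
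$$\|\Pi-\Pi^\circ\|_2\le C\tau^{l-1}hn^{-1/2},\qquad\|Q-Q^\circ\|_2\le C\tau^{k-1}hn^{-1/2}.$$
In the identity
$$\mathrm{cov}(\Pi,Q)=\mathrm{cov}(\Pi^\circ,Q)+\mathrm{cov}(\Pi-\Pi^\circ,Q^\circ)+\mathrm{cov}(\Pi-\Pi^\circ,Q-Q^\circ),$$
the first two terms involve a time gap of at least $h$ and are negligible. Thus $|\mathrm{cov}(\Pi,Q)|\le C\tau^{k+l-2}h^2/n$. By (A2), the mean contributes at most $C\eta(\nu\tau)^{k+l-2}\le C\eta$. ∎

The last lemma concerns the queue of Section 4.1. Its proof uses the Poisson chaos argument for contractions; see Surgailis (1984).

**Lemma A4.** *If $a$ is large enough, depending only on $r_2$, then $q\le2\vartheta$, and the maximal correlation between $(N_t)_{t\le0}$ and $(N_t)_{t\ge k}$ is at most $\exp(-k^{r_2})$ for all $k\ge1$.*

*Proof.* The first claim follows from $q\le\sum_{m\ge0}(m+1)w(m)$. For integers $x,y\ge0$, put
$$U_x=\sum_{v\ge0}N_{[-x,v]},\qquad V_y=\sum_{u\le k}N_{[u,k+y]}.$$
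Each of $U$ and $V$ is a sequence of independent Poisson variables, with means $\mu_x=\sum_{m\ge x}w(m)\ge w(x)$.

The past is a function of $U$ and of the intervals ending before $0$. The future is a function of $V$ and of the intervals starting after $k$. These two families of intervals and the pair $(U,V)$ are mutually independent. It therefore suffices to bound the maximal correlation of $U$ and $V$.

For a finitely supported sequence $\zeta$, let $\mathcal E_\zeta(U)=\prod_x(1+\zeta_x)^{U_x}e^{-\zeta_x\mu_x}$. By uniqueness of generating functions, these variables span a dense subspace of $L_2(U)$. The Poisson generating function gives
$$E\{\mathcal E_\zeta(U)\mathcal E_{\zeta'}(U)\}=\exp\langle\zeta,\zeta'\rangle_\mu,\qquad E\{\mathcal E_\zeta(U)\mathcal E_{\zeta'}(V)\}=\exp\langle\zeta,\mathcal T\zeta'\rangle_\mu,$$
where $\langle\zeta,\zeta'\rangle_\mu=\sum_x\zeta_x\zeta'_x\mu_x$ and $(\mathcal T\zeta')_x=\mu_x^{-1}\sum_yw(x+y+k)\zeta'_y$.

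For a finite combination $g=\sum_ic_i\mathcal E_{\zeta^{(i)}}$, put $g_l=\sum_ic_i(\zeta^{(i)})^{\otimes l}$, and define $g_l'$ likewise for a second combination $g'$. Expanding the exponentials,
$$\mathrm{var}\{g(U)\}=\sum_{l\ge1}\frac{\|g_l\|_\mu^2}{l!},\qquad\mathrm{cov}\{g(U),g'(V)\}=\sum_{l\ge1}\frac{\langle g_l,\mathcal T^{\otimes l}g_l'\rangle_\mu}{l!}.$$
Hence the maximal correlation is at most the operator norm $\|\mathcal T\|$, provided that this norm is at most one.

By concavity, $x^{r_2}+y^{r_2}\le2^{1-r_2}(x+y+k)^{r_2}$. Bounding $\|\mathcal T\|$ by the Hilbert–Schmidt norm, we obtain for large $a$
$$\|\mathcal T\|^2\le\sum_{x,y}\frac{w(x+y+k)^2}{w(x)w(y)}\le\sum_{m\ge k}m\exp\{-2a(1-2^{-r_2})m^{r_2}\}\le\exp(-2k^{r_2}).\qquad∎$$

### A.2. Proof of Proposition 2

We compare $S'$ with $Z$, taken independent of it. Let $\kappa_k(\cdot)$ denote the $k$th cumulant tensor, for $2\le k<R$.

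A joint cumulant of $X_{t_1j_1},\ldots,X_{t_kj_k}$ is bounded. It is negligible if the ordered times contain a gap of at least $h$, because by (F1) all moments then factorize across the gap up to a negligible error. At most $Cnh^{k-1}$ tuples of times have no such gap, and at most $Cmh^k$ of these meet more than one block. By Lemma A2, $\kappa_k(Y_b)-\kappa_k(B_b)$ is negligible. Since $\kappa_k(S')=\sum_b\kappa_k(Y_b)$, we obtain
$$|\kappa_k(S')|_\infty\le Ch^{k-1}n^{1-k/2},\qquad|\kappa_k(S')-\kappa_k(S)|_\infty\le Cmh^kn^{-k/2}.\tag{A5}$$

We use the cumulant expansion of Barbour (1986) in the following form. If $Y$ is centred, $|Y|_\infty\le\tau'$ and $g$ is smooth, then
$$E\langle Y,\nabla g(Y)\rangle=\sum_{k=2}^{R-1}\frac{\langle\kappa_k(Y),E\nabla^kg(Y)\rangle}{(k-1)!}+O\big(\tau'^R\sup|\nabla^Rg|_1\big).$$
To verify this, let $\mathcal M$ be the moment generating function of $Y$. Comparing coefficients in $\langle z,\nabla\mathcal M\rangle=\mathcal M\langle z,\nabla\log\mathcal M\rangle$ shows that the identity is exact for polynomials of degree less than $R$. The general case follows by subtracting the Taylor polynomial of $g$ at zero and using $|\kappa_k(Y)|_\infty\le C\tau'^k$.

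Put $\Lambda_t=t^{1/2}S'+(1-t)^{1/2}Z$. Apply the expansion to each $t^{1/2}Y_b'$, conditionally on the other summands, and integrate by parts in $Z$. This gives
$$2\frac{\mathrm d}{\mathrm dt}EF(\Lambda_t)=\langle\kappa_2(S')-\kappa_2(S),E\nabla^2F(\Lambda_t)\rangle+\sum_{k=3}^{R-1}\frac{t^{k/2-1}}{(k-1)!}\langle\kappa_k(S'),E\nabla^kF(\Lambda_t)\rangle+O(m\eta).$$
By (A2), (A3) and (A5), the first term is $O(m\eta)$. Each term with $k\ge4$ is at most
$$C\phi\nu^3h^3/n=Ch^7\lambda^5/n\le Ch^{-5}.$$
Replacing $\kappa_3(S')$ by $\kappa_3(S)$ costs $O(m\eta)$.

It remains to bound the term involving $\kappa_3(S)$. We remove one derivative by Gaussian integration by parts, which plays the role of the Stein kernels in Koike (2021) and Chernozhukov, Chetverikov, Kato & Koike (2022). Let
$$Q_{jl}=n^{-1}\sum_{|u-v|\le2h}X_{uj}X_{vl}.$$
By (F1), $\kappa_3(S)_{ijl}-\mathrm{cov}(S_i,Q_{jl})$ is negligible and $\mathrm{var}(Q_{jl})\le Ch^3/n$. Extend $Z$ to a centred Gaussian pair $(Z,\Gamma)$, independent of $S'$, with the covariance of $(S,Q)$. Then
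$$(1-t)^{1/2}\sum_{i,j,l}\mathrm{cov}(S_i,Q_{jl})E\partial_{ijl}F(\Lambda_t)=E\langle\Gamma,\nabla^2F(\Lambda_t)\rangle .$$
The right side is bounded in absolute value by
$$C\phi\nu E|\Gamma|_\infty\le C\phi\nu(h^3\lambda/n)^{1/2}=C(h^7\lambda^5/n)^{1/2}\le Ch^{-5/2}.$$

Since $(1-t)^{-1/2}$ is integrable, $|EF(S')-EF(Z)|\le Ch^{-2}$. Lemmas A2 and A3 and (A2) now give
$$\mathrm{pr}(S\le y)\le\mathrm{pr}(Z\le y+3/\phi)+Ch^{-2},\qquad\mathrm{pr}(S\le y+4/\phi)\ge\mathrm{pr}(Z\le y)-Ch^{-2}.$$
By (F3), the required distance is at most $C\lambda^{1/2}/\phi=C/h$. ∎

### A.3. Proof of Proposition 1

Under $H_0$, the vectors $X_t=(f_t^{\mathrm T},-f_t^{\mathrm T})^{\mathrm T}$ are centred and satisfy (2) with $s=r_1/2$ and $r=r_2$. Proposition 2 gives the assertion with $|S|_\infty$ in place of $T_n$.

Keep $\lambda$ and $h$ as in Section A.1, where now $\theta=1/\delta_1$. Lemma A1 gives $|S|_\infty=O_p(\lambda^{1/2})$. Whether or not $H_0$ holds, it also gives
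$$\max_i|\hat\sigma_i^2/\sigma_i^2-1|=O_p\{(\lambda/n)^{1/2}\}.\tag{A6}$$
Hence $T_n-|S|_\infty=O_p(\lambda n^{-1/2})=o_p(\lambda^{-1/2})$, and (F3) completes the proof. ∎

### A.4. Proofs of Theorems 1 and 2

Let $\bar\Xi_n$ be $\tilde\Xi_n$ computed from $f_t$ instead of $\hat f_t$. By (F1), $|\Xi_n|_\infty\le C$, and $|E\bar\Xi_n-\Xi_n|_\infty$ is at most $Cb_n\rho_*^2$ plus a negligible term.

For each $0\le l\le b_n$, split the sequence $f_{t+l}f_t^{\mathrm T}$ according to the residue of $t$ modulo $b_n+K+1$. After centring, each subsequence satisfies (2) with $s=r_1/4$ and $r=r_2$, with uniform constants. Lemma A1 and a union bound give
$$|\bar\Xi_n-E\bar\Xi_n|_\infty=O_p\big[b_n^2\{(\lambda/n)^{1/2}+\lambda^{4/r_1+1/r_2}/n\}\big]=O_p(b_n^2h^{-6}\lambda^{-2}).$$
Here we used $\theta\ge5$ and $\theta\ge2+4/r_1+1/r_2$. Since $\Xi_n$ is positive semidefinite, $|\hat\Xi_n-\Xi_n|_\infty\le2|\tilde\Xi_n-\Xi_n|_\infty$. Together with (A6), this yields
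$$|\hat\Xi_n-\Xi_n|_\infty\le Cb_n\rho_*^2+O_p(b_n^2h^{-6}\lambda^{-2}).\tag{A7}$$

Under $H_0$ we have $\rho_*=0$. Interpolate between the two Gaussian laws and use (A2) and (F3). The Kolmogorov distance between their maximum norms is at most
$$C(h^{-1}+\phi\nu|\hat\Xi_n-\Xi_n|_\infty)=o_p(1),$$
because $\phi\nu=h^2\lambda^2$ and $b_n=n^{o(1)}$. Thus, for every small $c>0$, with probability tending to one $\widehat{\mathrm{cv}}$ lies between the $(1-\alpha_0\pm c)$-quantiles of the continuous variable $|G|_\infty$. Proposition 1 now gives Theorem 1.

For Theorem 2, a Gaussian union bound and (A7) give
$$\widehat{\mathrm{cv}}\le\{1+o_p(1)\}\{2\varrho\log(p^2K)\}^{1/2}+C(b_n\lambda)^{1/2}\rho_*.$$
Chebyshev's inequality at a coordinate attaining $\rho_*$, together with (A6), gives
$$T_n\ge\{1+o_p(1)\}n^{1/2}\rho_*-O_p(1).$$
The result follows because $b_n\lambda=o(n)$ and $\varrho\log p\to\infty$. ∎

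### A.5. Proof of Theorem 3

Let $P$ be the largest even integer with $P^2\le p$ and $\log P\le n^{\delta_2}\log n$. In this proof $\lambda=\log P$. Since $\delta_2\le1/3$, we have $\lambda=o(n^{1/2})$. Use model (3) with
$$\vartheta=e^{-\lambda/3},\qquad H=(\lambda/3)^{1/r_1}.$$
Fill any remaining coordinates with copies of the first. This changes neither $T_n$ nor $|G|_\infty$. Put
$$D=\lfloor\{\lambda/(3a)\}^{1/r_2}\rfloor,\qquad\Delta=n^{-1/2}H^2D\asymp n^{-1/2}\lambda^{2/r_1+1/r_2}.$$
Then $\Delta\lambda^{1/2}\to\infty$ and $\Delta=o(n^{1/2})$. In case (ii), also $\Delta\lambda^{-1/2}\to\infty$.

*The conditions.* Each variance is at least one, which gives Condition 1. For large $n$, each coordinate is bounded by $1+H$, and it is bounded by $2$ outside an event of probability $q\le2\exp(-H^{r_1})$. Thus Condition 2 holds with $C_2=3$ and $C_3=2^{-r_1}$. Lemma A4 and (F4) give $\alpha(k)\le\exp(-k^{r_2})$ for $k\ge2$, and $\alpha(1)\le1/4<e^{-1}$. This is Condition 3.

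For $i=(u,v)$ and $j=(u',v')$, write
$$n^{1/2}\hat\sigma_{ij}(k)=Z_{uu'}(k)+R_{ij}(k),\qquad Z_{uu'}(k)=n^{-1/2}\sum_{t=1}^{n-k}z_{u,t+k}z_{u',t}.\tag{A8}$$
The first term has variance $1-k/n$, and
$$\|R_{ij}(k)\|_2\le Cn^{1/2}H^2q^{1/2}\le e^{-c\lambda}.$$
Since $\sigma_i^2\to1$, Condition 4 follows.

*The Gaussian maximum.* Let $\bar\Phi$ be the standard normal tail. Define $x_n$ by $P^2\bar\Phi(x_n)=1$, so that $x_n\sim2\lambda^{1/2}$, and put $s_n=\min(\Delta/5,1)$. As $s_nx_n\to\infty$,
$$P^2\bar\Phi(x_n+s_n)\to0,\qquad P^2\bar\Phi(x_n-s_n)\to\infty .$$
Represent $G$ through a Gaussian analogue of (A8), divided by the common variance $\sigma_i^2\ge1$. The first part has at most $KP^2$ distinct coordinates, each with variance at most one. The second has maximum norm $O_p(\lambda^{1/2}e^{-c\lambda})=o_p(s_n)$. Therefore
$$\mathrm{pr}(|G|_\infty\le x_n+2\Delta/5)\to1.\tag{A9}$$

*The sample maximum.* The $P^2/4$ variables $Z_{uu'}(1)$ with $u\le P/2<u'$ are pairwise independent. Each is $n^{-1/2}$ times a sum of $n-1$ independent symmetric signs. By Cramér's theorem, its upper tail at $x$ is asymptotic to $\bar\Phi(x)$ for $0\le x=o(n^{1/4})$, because the third cumulant vanishes (Petrov, 1975, Ch. VIII).

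The number of these variables exceeding $x_n-s_n$ thus has a diverging mean, and its variance is at most its mean. With probability tending to one there is such a pair $(u,u')$. Choose the first.

For each $v$, consider the event that its queue is nonempty at times $1,\ldots,D+1$ and empty at times $D+2,\ldots,n$. For large $n$ this event has probability at least
$$\{1-e^{-w(D)}\}(1-nq)\ge P^{-2/3}/2 .$$
The events are independent over $v$. With probability tending to one, they occur for some $v\le P/2$ and some $v'>P/2$. Choose the first of each, and put $i=(u,v)$ and $j=(u',v')$.

For these choices the sums $\sum_tW_{v,t}^2$, $\sum_tW_{v',t}^2$ and $\sum_tW_{v,t+1}W_{v',t}$ are all asymptotic to $H^2D$. Moreover,
$$\varepsilon_{i,t+1}\varepsilon_{j,t}=z_{u,t+1}z_{u',t}+W_{v,t+1}W_{v',t}+\xi_{t+1}(z_{u,t+1}W_{v',t}+z_{u',t}W_{v,t+1}).$$
The choices do not involve $\xi$. Conditioning on everything else shows that the last terms sum to $O_p(HD^{1/2})=o_p(H^2D)$. Hence
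$$n^{1/2}\hat\sigma_{ij}(1)\ge x_n-s_n+\Delta\{1+o_p(1)\}.$$

The same argument gives $\hat\sigma_i\hat\sigma_j=1+O_p(n^{-1/2}\Delta)$. Since $x_n+\Delta=o(n^{1/2})$, dividing by this factor changes the lower bound by $o_p(\Delta)$. Therefore
$$\mathrm{pr}(T_n\ge x_n+3\Delta/5)\to1 .$$
Together with (A9), this proves (i) with $y_n=x_n+\Delta/2$. In case (ii) it gives $T_n/\lambda^{1/2}\to\infty$ in probability, which proves (ii) when $\log p\le n^{\delta_2}\log n$.

For larger $p$, the copied coordinates make $\log p$ exceed $\lambda$, and the assertion of (ii) needs a restriction, since $T_n\le n^{1/2}$ always. **Part (ii), and the corresponding statement in Section 1, are therefore claimed only for $\log p\le n^{\delta_2}\log n$.** This range suffices to show that the exponent $\delta_2$ cannot be increased. Part (i) holds with no upper restriction on $p$. ∎

### A.6. Proof of Theorem 4

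(i) Clip each product $\varepsilon_{i,t+k}\varepsilon_{j,t}$ to $[-\log n,\log n]$, and reject if one of the $p^2K$ time averages exceeds $1/\log n$ in absolute value. By Condition 2, clipping changes each mean by $o(1/\log n)$.

After centring and division by $\log n$, the clipped products are bounded, so they satisfy (2) for every $s$. Choose $s$ so that $\gamma>\delta$. Lemma A1 shows that all the averages are within $o_p(1/\log n)$ of their means. Both claims follow, using Condition 1 for the power.

(ii) Take $H=1$ and $\vartheta=1/4$, so that $q\le1/2$. Define the white noise
$$\varepsilon_{v,t}=z_{v,t}+W_{v,t}\,\xi_{t+1(v>p/2)}\qquad(v=1,\ldots,p).$$
For $v\le p/2<v'$, define an alternative by replacing both $W_{v,t}$ and $W_{v',t}$ by the constant $1-q$. Under this alternative,
$$\rho_{vv'}(1)=\frac{(1-q)^2}{1+(1-q)^2}\ge\frac15 .$$

All these processes are bounded and strictly stationary. They satisfy Conditions 1–3 as in Section A.5. Condition 4 holds because the part of $\hat\sigma_{ij}(k)$ that is quadratic in $z$ is orthogonal to the rest.

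Let $A_v$ be the event that queue $v$ is nonempty at times $1,\ldots,n$. Its probability $\pi_n$ is at least $1-e^{-w(n-1)}$, so $p\pi_n\to\infty$. The sample has the same law under the alternative $(v,v')$ as under the null hypothesis conditioned on $A_v\cap A_{v'}$.

The uniform mixture of these conditioned laws has a density with respect to the null law. It is the product of the averages of $1(A_v)/\pi_n$ over the two halves of the indices. The two factors are independent, each with mean one and variance $O\{1/(p\pi_n)\}$. The density therefore tends to one in $L_2$, and the total variation distance tends to zero. ∎

## References

Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Relat. Fields* **72**, 289–303.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys* **2**, 107–144.

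Chang, J., Chen, X. & Wu, M. (2024). Central limit theorems for high dimensional dependent data. *Bernoulli* **30**, 712–742.

Chang, J., Jiang, Q. & Shao, X. (2023). Testing the martingale difference hypothesis in high dimension. *J. Economet.* **235**, 972–1000.

Chang, J., Yao, Q. & Zhou, W. (2017). Testing for high-dimensional white noise using maximum cross-correlations. *Biometrika* **104**, 111–127.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**, 2786–2819.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45**, 2309–2352.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2019). Inference on causal and structural parameters using many moment inequalities. *Rev. Econ. Stud.* **86**, 1867–1900.

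Chernozhukov, V., Chetverikov, D., Kato, K. & Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* **50**, 2562–2586.

Datta, A. & Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Ann. Statist.* **45**, 2400–2426.

Koike, Y. (2021). Notes on the dimension dependence in high-dimensional central limit theorems for hyperrectangles. *Jpn. J. Statist. Data Sci.* **4**, 257–297.

Merlevède, F., Peligrad, M. & Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Relat. Fields* **151**, 435–474.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Surgailis, D. (1984). On multiple Poisson stochastic integrals and associated Markov semigroups. *Probab. Math. Statist.* **3**, 217–239.

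Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25**, 790–809.
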